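# The Worst-Case Price of Sparse Regeneration in Flexible Optical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational studies report that regenerators at a few nodes give an optical network almost the capacity it has with regenerators everywhere. We determine the worst case of this trade-off in the capacitated model of Yıldız and Karaşan, with splittable demands and site costs only. Consider one modulation level whose reach is $k$ times the longest link. For any topology, capacities, and given traffic, regenerators at a fraction $(\ln(1/\delta)+23)/k$ of the nodes keep the maximum link utilization within a factor $1+\delta$ of the fully regenerated optimum. The term $\ln(1/\delta)$ is optimal, including its coefficient. If the sites must be chosen before the traffic is known, a fraction $O(1/(\delta k))$ gives the same guarantee for every traffic matrix. This dependence on $\delta$ is optimal even for planar grids. The upper bounds extend to arbitrary link lengths and site costs. They also extend to several modulation levels, with the benchmark capped at the level whose reach is used. Unsplittable demands incur an additive logarithmic term.

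**Keywords:** flexible optical networks; regenerator location; sparse regeneration; multicommodity flow; traffic-oblivious design

## 1. Introduction

An optical signal must be regenerated before it travels farther than its optical reach. In an *opaque* network every node can do this, and the fibers are used as efficiently as possible. Regenerator sites are expensive, so operators equip only some of the nodes. Signals must then leave their best routes to find a regenerator, or use a less efficient modulation. Both consume bandwidth, and a planner needs to know how much.

Yıldız and Karaşan (2017) formalized this question as the regenerator location problem in flexible optical networks (RLP-FON), which asks for the cheapest set of sites that carries given traffic within a given link utilization. Their main empirical finding is that few sites recover most of the opaque capacity. In one of their 28-node instances, the minimum utilization of 0.13 requires six sites, whereas a utilization of 0.20 requires two. They also observe that good sites change little when the traffic changes. Other computational studies of sparse regeneration include Yang and Ramamurthy (2005), Klinkowski (2012), and Wang et al. (2015). To our knowledge, neither observation has been proved for general networks, and the rate at which additional sites buy capacity has not been identified.

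The theory of regenerator location mostly omits link capacities (Chen et al. 2010). With fixed routes the problem is a set covering problem, whose approximation factor grows logarithmically with the instance (Flammini et al. 2011). Mertzios et al. (2013) obtain logarithmic-type bounds when routes arrive online. One can prepare for all routes by hitting every long path, which is the $k$-path vertex cover problem (Brešar et al. 2011), but this can require a constant fraction of the nodes however large the reach is.

The closest ideas come from network flows. The shortening lemma of Kolman and Scheideler (2006) diverts long paths onto one fixed auxiliary flow at a small increase in congestion. We borrow this idea, although their path lengths depend on a global parameter of the graph and ours must respect a prescribed reach. Haeupler et al. (2024) obtain flows with few steps by adding virtual edges, which is not possible here. Chimani and Ilsen (2025) use a single hardest traffic matrix to decide which links can be switched off, in a model without reach constraints.

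We measure cost in multiples $t$ of a base cost $B$. With $n$ nodes, unit costs, unit lengths, and reach $k$, we have $B=n/k$. For splittable demands, this study establishes the following.

- **Known traffic.** With budget $tB$, the worst-case relative increase in utilization is $\Theta(\mathrm e^{-t})$ (Theorems 1 and 3).
- **Unknown traffic.** If one set of sites must serve every traffic matrix, the worst-case increase is $\Theta(1/t)$ (Theorems 2 and 3). The order $1/t$ is attained on planar grids (Proposition 1).

The upper bounds are constructive. Their constants do not depend on the size, degrees, capacities, or reach of the network, or on the number of demands.

This independence is the main difficulty. Random sites leave an exponentially small share of the traffic unserved on average. However, all traffic must be served, and utilization is determined by the worst link. A union bound over the links would introduce a factor $\log n$. We avoid it by using the nonsimple light-paths that the Yıldız–Karaşan model permits: an unserved signal follows other flows to a regenerator and comes back.

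## 2. Mathematical Model

### 2.1. Problem Definition and Notation

The network is a connected simple undirected graph $G=(N,E)$ with $n$ nodes. Link $e$ has length $l(e)>0$ and $c(e)>0$ slots. A site at node $i$ costs $h_i\ge0$, and $h(R)=\sum_{i\in R}h_i$. Modulation levels $1,\dots,\mu$ have reaches $\Delta^1\ge\dots\ge\Delta^\mu$, and $l(e)\le\Delta^1$ for all $e$. A demand $d\in D$ joins two nodes and occupies $v(d,m)>0$ slots at level $m$, where $v(d,m)$ is nonincreasing in $m$.

A *path-segment* is a simple path together with a level whose reach is at least its length. Given sites $R\subseteq N$, a *light-path* is a concatenation of path-segments whose junctions lie in $R$. It consumes slots each time it traverses a link. As in Yıldız and Karaşan (2017), only the number of slots is constrained. As in their experiments, there is no charge for using an installed site.

A *routing* assigns each demand a probability distribution over its light-paths. Its *utilization* is the largest ratio of expected load to capacity on a link. Let $\alpha(R,D)$ be the minimum utilization, with $\alpha(R,D)=\infty$ if no routing exists.

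Fix a level $m$, and let $m(e)$ be the highest level not exceeding $m$ whose reach is at least $l(e)$. An *opaque routing at level $m$* splits each demand over simple paths, called *routes*, and uses $v(d,m(e))$ slots on link $e$. Its minimum utilization $\alpha_m(D)$ is the value of a multicommodity flow linear program. In particular, $\alpha_\mu(D)=\alpha(N,D)$ is the linear relaxation of the quantity $\alpha_{\min}$ of Yıldız and Karaşan.

The *mass* of node $i$ and the *base cost* are

$$x_i=\frac{\max_{e\ni i}l(e)}{\Delta^m},\qquad B=\sum_{i\in N}h_ix_i .$$

If the reach is $k$ times the longest link, then $B\le h(N)/k$. On a long line with equal costs and lengths, about $B$ must be spent just to connect the two ends at level $m$.

**Definition 1.** The *worst-case penalties* at budget $t$ are

$$\delta_{\rm known}(t)=\sup_{\text{network},\,m}\ \sup_D\ \min_{h(R)\le tB}\frac{\alpha(R,D)}{\alpha_m(D)}-1,$$

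$$\delta_{\rm unknown}(t)=\sup_{\text{network},\,m}\ \min_{h(R)\le tB}\ \sup_D\frac{\alpha(R,D)}{\alpha_m(D)}-1 .$$

In Sections 2 and 3 we scale lengths so that $\Delta^m=1$. We write $x(H)$ for the total mass of the nodes of $H$. A link is no longer than the mass of either endpoint, so a path or tree $H$ has total length at most $x(H)$.

The *weight* $F_P$ of a route $P$ of demand $d$ is its probability times $v(d,m)$. An opaque routing of utilization $\alpha$ satisfies

$$\sum_{P\ni e}F_P\le\alpha c(e)\qquad\text{whenever } l(e)\le1. \tag{1}$$

### 2.2. Solution Approach

Both constructions begin with a set $S$ that contains every node of mass at least $1/20$. Cutting a route at its nodes in $S$ divides it into *gaps*. A gap is *long* if it has at least two links and length greater than 1.

Scan the interior nodes of each long gap in order, and end a *block* whenever the mass accumulated since the previous block reaches $1/5$. Every block is a subpath with mass in $[1/5,1/4)$, and the leftover nodes have mass below $1/5$. A block inherits the weight of its route. For $R\supseteq S$, a *detour* of a block is a walk of length at most $1/4$, possibly trivial, from a node of the block to a node of $R$.

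**Lemma 1.** *Choose a detour for each block of a route. Then the route can be replaced by a light-path whose load is at most the opaque load of the route plus two traversals, at level $m$, of each detour.*

**Proof.** A gap consisting of one link $e$ is a path-segment of level $m(e)$. Every other gap that is not long is a path-segment of level $m$.

The links of a long gap are shorter than $1/20$, so its interior mass exceeds $19/20$ and it contains a block. Follow the gap. In each block, walk along the detour, regenerate at its end, and walk back.

The part of the gap between two consecutive departure nodes lies in two blocks and has length below $1/2$. The part before the first departure has length below $1/4$, and the part after the last has length below $1/4+1/5$. Hence the signal travels at most $1/4+1/2+1/4=1$ between regenerations. Shortcut each of these walks to a simple path and give it level $m$. □

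It therefore suffices to distribute the weight of each block over detours that add little load. The next lemma does this for an abstract family of node sets. Some members receive a site and become *carriers*, and the others are served through them. The number $a_i$ represents a separate ability of node $i$ to dispose of weight.

**Lemma 2.** *Let $\theta,\varepsilon>0$ and $a_i\ge0$. Let $\mathcal Q$ be a finite family of node sets, with repetitions allowed, having weights $F_Q>0$ and masses in $[\theta,2\theta]$. Put $f_i=\sum_{Q\ni i}F_Q$ and*

$$\sigma_i=\begin{cases}0,& f_i\le a_i,\\ 1+\ln\min\{f_i/a_i,\ 1+1/\varepsilon\},& f_i>a_i,\end{cases}$$

*where $f_i/0=\infty$. Algorithm 1 finds, in polynomial time, a set $R'$ and a subfamily of carriers, each meeting $R'$, with the following properties.*

1. *$h(R')\le(2/\theta)\sum_ih_ix_i\sigma_i$.*
2. *Every member that is not a carrier can distribute its weight over its own nodes so that the following holds. Node $i$ keeps at most $2x_ia_i/\theta$ and passes the rest to carriers containing $i$, and each carrier $Q$ is passed at most $4\varepsilon F_Q$ in total.*

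**Algorithm 1** (Greedy site selection)

Initially all members are *active*, all nodes are *open*, and $R'=\varnothing$. At any time, $u_i$ is the weight of the active members containing $i$, and $u_{ij}$ is the weight of those containing both $i$ and $j$. Also, $g_i$ is the weight of the carriers containing $i$.

1. Apply the following rules until neither applies.
   - Close an open node $i$ with $u_i\le a_i+\varepsilon g_i$.
   - Retire an active member $Q$ whose closed nodes have mass at least $x(Q)/2$.
2. Stop if no member is active. Otherwise, let $O$ be the set of open nodes and choose $j\in O$ with
$$\sum_{i\in O}h_ix_i\frac{u_{ij}}{u_i}\ge\frac{\theta h_j}{2}. \tag{2}$$
3. Add $j$ to $R'$, turn all active members containing $j$ into carriers, and return to Step 1.

**Proof.** In Step 2, every open node has $u_i>0$ and every active member has open mass at least $\theta/2$. Thus $\sum_{j\in O}x_ju_{ij}\ge\theta u_i/2$ for $i\in O$. Multiplying by $h_ix_i/u_i$ and summing gives

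$$\sum_{j\in O}x_j\sum_{i\in O}h_ix_i\frac{u_{ij}}{u_i}\ge\sum_{j\in O}x_j\frac{\theta h_j}2 .$$

So some $j$ satisfies (2). This node closes next, and hence there are at most $n$ iterations.

In each iteration, charge $s=u_{ij}/u_i\le1$ to each open node $i$. Step 3 multiplies both $u_i$ and $u_i/(u_i+g_i)$ by $1-s$, and retirements can only decrease them. If $i$ is still open in Step 2 after receiving total charge $z$, then

$$a_i<u_i\le f_i\mathrm e^{-z},\qquad \frac{\varepsilon}{1+\varepsilon}<\frac{u_i}{u_i+g_i}\le \mathrm e^{-z}.$$

The last charge to $i$ adds at most 1, and a node with $f_i\le a_i$ is never charged. The total charge to $i$ is therefore at most $\sigma_i$. Summing (2) over the iterations proves Property 1.

Let each retired member $Q$ distribute its weight, in proportion to mass, over its nodes that were closed when it retired. Such a node $i$ receives at most $2x_iF_Q/\theta$ from $Q$. Every member that sends weight to $i$ was active when $i$ closed. Thus $i$ receives at most $(2x_i/\theta)(a_i+\varepsilon g_i)$, with $g_i$ evaluated at that time.

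Node $i$ keeps up to $2x_ia_i/\theta$ and divides the rest among the carriers containing it, in proportion to their weights. A carrier $Q$ is passed at most $\sum_{i\in Q}2x_i\varepsilon F_Q/\theta\le4\varepsilon F_Q$. □

## 3. The Trade-Off Between Regenerators and Bandwidth

### 3.1. Known Traffic

We sample sites at random and repair the sample with Algorithm 1. Sampling followed by a repair of small expected cost is a familiar way to remove a logarithm (Chazelle and Friedman 1990).

**Theorem 1.** *Given an opaque routing of $D$ at level $m$ with utilization $\alpha$, and $0<\delta\le1$, one can find in expected polynomial time a set $R$ with*

$$h(R)\le\bigl(\ln(1/\delta)+23\bigr)B\qquad\text{and}\qquad\alpha(R,D)\le(1+\delta)\alpha .$$

**Proof.** Put $t=\ln(1/\delta)+20$ and $\varepsilon=\delta/48$. Include each node $i$ in $S$ independently with probability $\min\{1,tx_i\}$. Then $\mathbb E\,h(S)\le tB$, and every node outside $S$ has mass below $1/t\le1/20$.

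A fixed set of mass $y$ avoids $S$ with probability at most $\mathrm e^{-ty}$. Consider a fixed sequence of distinct nodes, and let $Y$ be the mass of its longest initial part that avoids $S$. Applying the preceding bound to the shortest initial part of mass greater than $y$ gives

$$\Pr[Y>y]\le \mathrm e^{-ty}. \tag{3}$$

*Construction.* Let $\mathcal P_i$ be the set of routes of length greater than 1 through $i$, and let $W_i$ be their total weight. For each $P\in\mathcal P_i$, fix before sampling a direction in which $P$ continues from $i$ for length greater than $1/2$. Let $Y_{iP}$ be the variable in (3) for the nodes in that direction, starting with $i$. If $Y_{iP}\le1/4$, then $P$ leads from $i$ to a node of $S$ within length $1/4$. Define

$$a_i=\varepsilon t\sum_{P\in\mathcal P_i:\ Y_{iP}\le1/4}F_P\,\mathrm e^{-tY_{iP}} .$$

Apply Lemma 2 to the blocks of all routes with $\theta=1/5$, and put $R=S\cup R'$.

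*Load.* A carrier uses a trivial detour for its own weight. Weight passed to a carrier walks inside that carrier to $R'$, over a length below $1/4$. The blocks of a route are disjoint, so these walks place at most $4\varepsilon F_P$ on any link of route $P$.

Node $i$ keeps at most $10x_ia_i$. We send this weight to the next node of $S$ along the routes in the sum defining $a_i$, with at most $10\varepsilon F_P\,tx_i\mathrm e^{-tY_{iP}}$ on route $P$.

Fix a link of $P$ and a direction. All kept weight that crosses the link along $P$ in that direction is headed for the same node of $S$. List the nodes preceding that node, nearest first, as $j_1,j_2,\dots$, and let $y_r=x_{j_1}+\dots+x_{j_r}$. If $j_r$ contributes, then $Y_{j_rP}=y_r$. Moreover,

$$\sum_r t\,(y_r-y_{r-1})\,\mathrm e^{-ty_r}\le\int_0^\infty t\,\mathrm e^{-ty}\,dy=1\qquad(y_0=0).$$

So the link receives at most $10\varepsilon F_P$ in each direction.

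Each detour is traversed twice. The added load on a link $e$ is therefore at most $2(4+20)\varepsilon\sum_{P\ni e}F_P$. Detours use only links with $l(e)\le1$, so this is at most $\delta\alpha c(e)$ by (1). Lemma 1 gives $\alpha(R,D)\le(1+\delta)\alpha$ for every outcome of the sampling.

*Cost.* We show that $\mathbb E\,\sigma_i\le1/4$. We may assume $W_i>0$, since otherwise $f_i=0$.

If $i$ is interior to a long gap of $P$, the interior mass of that gap exceeds $1-1/t$. This mass is at most the sum of two independent variables satisfying (3): one reads $P$ forward from $i$, and the other reads it backward from the predecessor of $i$. Comparison with the sum of two exponential variables bounds the probability by $t\,\mathrm e^{1-t}$. Hence $Z=f_i/(\varepsilon tW_i)$ satisfies

$$\mathbb E Z\le \mathrm e^{1-t}/\varepsilon=48\,\mathrm e^{-19}<10^{-6}.$$

Let $X=\sum_{P\in\mathcal P_i}(F_P/W_i)\,tY_{iP}$. By Jensen's inequality and (3), $\mathbb E\,\phi(X)\le\int_0^\infty\phi(z)\mathrm e^{-z}dz$ for every convex nondecreasing $\phi$. This requires no independence between routes. Taking $\phi(z)=\mathrm e^{z/2}$ and $\phi(z)=\max\{0,z-s+1\}$ gives

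$$\mathbb E\,\mathrm e^{X/2}\le2,\qquad\Pr[X>s]\le \mathrm e^{1-s}\quad(s\ge1). \tag{4}$$

Jensen's inequality also gives $a_i\ge\varepsilon tW_i(\mathrm e^{-X}-\mathrm e^{-t/4})$. There are two cases.

- *Case 1: $X\le t/4-\ln2$.* Then $f_i/a_i\le2Z\mathrm e^{X}$. Since $1+\ln\rho\le3\rho^{1/3}$, we have $\sigma_i\le3(2Z\mathrm e^X)^{1/3}$. By Hölder's inequality and (4), this case contributes at most
$$3\,(2\,\mathbb EZ)^{1/3}\,(\mathbb E\,\mathrm e^{X/2})^{2/3}\le6\,(\mathbb EZ)^{1/3}<0.06$$
to $\mathbb E\,\sigma_i$.
- *Case 2: $X>t/4-\ln2$.* We always have $\sigma_i\le1+\ln(49/\delta)\le t-15$. By (4) and $t\ge20$, this case contributes at most $2(t-15)\mathrm e^{1-t/4}\le10\,\mathrm e^{-4}<0.19$.

Lemma 2 now gives $\mathbb E\,h(R')\le2.5B$, and so $\mathbb E\,h(R)\le(t+2.5)B$. By Markov's inequality, an expected $O(t)$ trials suffice to obtain $h(R)\le(t+3)B$. □

### 3.2. Unknown Traffic

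Without known routes, the carriers must be supplied by the network itself. We construct a packing of small trees together with link prices. Every long path is expensive at these prices, whereas every tree in the packing is cheap. This lets the packing absorb a share of any traffic.

We use the theorem of Garg (2005): given nonnegative edge costs and an integer $K$, one can find in polynomial time a tree with at least $K$ nodes whose cost is at most twice the minimum. Below, $y(H)$ is the sum of the prices of the links of $H$, and $c_{\max}$ and $c_{\min}$ are the extreme capacities.

**Lemma 3.** *Let $\theta>0$, and let $G'$ be the subgraph induced by the nodes of mass below $\theta$. There are prices $y_e\ge0$ and a family of trees in $G'$, with weights $F_T>0$ and masses in $[\theta,2\theta)$, such that the loads $\varphi(e)=\sum_{T\ni e}F_T$ and the prices satisfy the following.*

1. *Every path $P$ in $G'$ with $x(P)\ge2\theta$ has $y(P)\ge1$.*
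2. *Every tree $T$ in the family has $y(T)\le4$.*
3. *$\varphi(e)\le2c(e)$ for all $e$, and $\varphi(e)\ge c(e)$ whenever $y_e>0$.*

*They can be found in time polynomial in the input size and $c_{\max}/c_{\min}$.*

**Proof.** We first show that if Property 1 fails, we can find a tree with mass in $[\theta,2\theta)$ and price at most 2. Let $z_i=\lfloor nx_i/\theta\rfloor$. Attach $(n+1)z_i$ new leaves to each node $i$ of $G'$ by links of price zero. Run Garg's algorithm with $K=n(n+1)$ in each sufficiently large component.

A violating path has $\sum z_i\ge2n-n=n$, so a tree of price at most 2 is found. This tree contains at least $n^2$ new leaves. Its original nodes therefore have $\sum z_i\ge n$, and hence mass at least $\theta$. Discard the new leaves, and then delete leaves one at a time until the mass is below $2\theta$. The mass remains at least $\theta$.

Now maintain a multiset of trees, initially empty, each of weight $w=c_{\min}/(8n)$. If $n_e$ of them contain $e$, set

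$$y_e=p_e(n_e),\qquad p_e(j)=4\max\{0,\ jw/c(e)-1\}.$$

If some tree has price greater than 4, remove it. Otherwise, run the procedure above, and add its tree if it finds one of price at most 2. Stop when neither step is possible. At termination Properties 1 and 2 hold. Property 3 follows from $y_e\le4$ and the definition of $p_e$.

To bound the number of steps, use the following potential, in the manner of Rosenthal (1973):

$$\Psi=3\,(\text{number of trees})-\sum_e\sum_{j=1}^{n_e}p_e(j).$$

A removal increases $\Psi$ by more than 1. Adding a tree raises its price by at most $4nw/c_{\min}=1/2$, so an addition increases $\Psi$ by at least $1/2$. Every tree has a link, and thus

$$\Psi\le\sum_e\sum_{j\le n_e}\bigl(3-p_e(j)\bigr)\le6\sum_ec(e)/w .$$

Hence there are at most $96n|E|\,c_{\max}/c_{\min}$ steps. □

**Theorem 2.** *For every network, level $m$, and $0<\delta\le1$, there is a set $R$ with*

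$$h(R)\le\frac{2600}{\delta}B\qquad\text{and}\qquad\alpha(R,D)\le(1+\delta)\,\alpha_m(D)\ \text{ for every } D .$$

*It can be found deterministically in time polynomial in the input size and $c_{\max}/c_{\min}$. Each route is converted to a light-path by a random rule that does not depend on the other traffic.*

**Proof.** Put $q=\lceil32/\delta\rceil$, $\theta=1/(15q)$, and $S=\{i:x_i\ge\theta\}$. Take the trees of Lemma 3, apply Lemma 2 to them with $a_i=0$ and $\varepsilon=1/4$, and put $R=S\cup R'$. We have $h(S)\le\theta^{-1}\sum_{i\in S}h_ix_i$, and $\sigma_i=0$ on $S$. Thus

$$h(R)\le\frac{2(1+\ln5)}{\theta}B\le\frac{2600}{\delta}B .$$

A block $Q$ of any route is a path in $G'$ of mass at least $3q\theta$. Its nodes have mass below $\theta$, so it contains $q$ disjoint subpaths of mass at least $2\theta$. Hence $y(Q)\ge q$. Choose its detour as follows.

1. Select a link $e$ of $Q$ with probability $y_e/y(Q)$.
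2. Select a tree $T\ni e$ with probability $F_T/\varphi(e)$, and enter it at an endpoint of $e$.
3. If $T$ is a carrier, walk inside it to $R'$. Otherwise, select a node $i\in T$ and a carrier $T'\ni i$ in the proportions given by Property 2 of Lemma 2. Walk inside $T$ to $i$, and then inside $T'$ to $R'$.

This walk has length below $4\theta\le1/4$.

Consider any opaque routing of utilization $\alpha$. By (1) and Lemma 3, the expected weight that selects $T$ in the second step is at most

$$\sum_{e\in T:\ y_e>0}\alpha c(e)\,\frac{y_e}{q}\,\frac{F_T}{\varphi(e)}\le\frac{\alpha F_T\,y(T)}{q}\le\frac{4\alpha F_T}{q}.$$

Since $4\varepsilon=1$, a carrier $T'$ receives at most a further $4\alpha F_{T'}/q$ in the third step. Counting both traversals, the added load on a link $e$ is at most

$$\frac{16\alpha\varphi(e)}q\le\frac{32\alpha c(e)}q\le\delta\alpha c(e).$$

Lemma 1 completes the proof. □

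### 3.3. Unsplittable Demands

RLP-FON requires a single light-path for each demand. Our guarantees carry over when demands are narrow relative to the links.

**Corollary 1.** *Suppose an opaque routing at level $m$ uses one route per demand and has utilization $\alpha$. Let $\bar v=\max_dv(d,m)$. With the sites of Theorem 1 or Theorem 2, each demand can be given one light-path so that every link $e$ has load at most*

$$(1+2\delta)\,\alpha c(e)+4\bar v\ln(2|E|).$$

**Proof.** Let the blocks choose their detours independently. A detour consists of at most two simple paths and is traversed twice, so it adds at most $b=4\bar v$ to a link. The total added load $L$ on $e$ has mean at most $M=\delta\alpha c(e)$. By independence, $\mathbb E\exp(L/b)\le\exp((\mathrm e-1)M/b)$. Thus $L>2M+b\ln(2|E|)$ has probability at most $1/(2|E|)$, and all links meet the bound with probability at least $1/2$. □

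## 4. Insights into the Worst Case

All networks in Sections 4.1 and 4.2 have one modulation level, with integer reach $k$, and unit lengths, capacities, and costs. Thus $B=n/k$.

### 4.1. Matching Lower Bounds

**Theorem 3.** *For every integer $k\ge1$, every $0<p<1/2$, and every $\xi>0$, there is such a network with the following properties.*

*(a) There is a demand set $D$ such that every $R$ with $|R|\le pn$ has*
$$\alpha(R,D)\ge\bigl(1+(1-p)^k-\xi\bigr)\,\alpha_1(D).$$

*(b) For every $R$ with $|R|\le pn$, there is a demand set $D$ with*
$$\alpha(R,D)\ge\Bigl(1+\frac{1-2p}{p(k+1)}-\xi\Bigr)\alpha_1(D).$$

**Proof.** For arbitrarily large $\kappa$, Lubotzky et al. (1988) construct connected $\kappa$-regular graphs of arbitrarily large girth $g$ in which every adjacency eigenvalue other than $\kappa$ has absolute value at most $2\sqrt{\kappa-1}$. We use such a graph.

Adding sites cannot increase $\alpha(R,D)$, so assume $|R|=\lfloor pn\rfloor$. We write $p$ for $|R|/n$, a change that vanishes as $\kappa\to\infty$. For a walk $W$, let $\omega(W)$ be the sum of $|e\cap R|$ over its link traversals. In a routing of utilization $1+\delta$, the weighted sum of $\omega$ over all light-paths is at most

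$$(1+\delta)\kappa|R|=(1+\delta)\,2p|E|. \tag{5}$$

*Part (a).* Fix $K>k$ and assume $g>2K$. Create one demand for the ends of each directed path with $K$ links, with equal widths summing to $|E|/K$. These paths are the nonbacktracking walks of $K$ steps. By regularity they load every link by exactly 1, so $\alpha_1(D)\le1$, and their weighted sum of $\omega$ is $2p|E|$.

Consider a routing of utilization $1+\delta$, where we may assume $\delta\le1$. Every light-path has at least $K$ links, and the total load is at most $2|E|$. The light-paths with at least $g-K$ links therefore have total weight at most $|E|/(g-2K)$.

Let $W$ be any other light-path, and let $P=(i_0,\dots,i_K)$ be the path of its demand. Their union has fewer than $g$ links and is a tree, so $W$ traverses every link of $P$. Let $\gamma(P)$ count the indices $0\le j\le K-k-1$ with

$$i_j\in R,\qquad i_{j+1},\dots,i_{j+k}\notin R. \tag{6}$$

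For such an index, delete $i_j$ and $i_{j+k+1}$ from the tree, and let $C_j$ be the component containing $i_{j+1}$. The walk $W$ passes from $i_j$ to $i_{j+k+1}$ through $C_j$, using more than $k$ links. It must regenerate in $C_j$, at a node that is not on $P$. The components $C_j$ for distinct indices satisfying (6) are disjoint. Hence

$$\omega(W)\ge\omega(P)+2\gamma(P). \tag{7}$$

Let $\pi$ be the probability of (6) for a uniformly random $P$, which does not depend on $j$. We estimate it by the standard spectral argument for expander walks. For a simple random walk, the corresponding probability is $n^{-1}\mathbf 1_R^{\top}(A\Pi)^k\mathbf 1$, where $A$ is the transition matrix and $\Pi$ projects onto the coordinates outside $R$. Replacing each $A$ by $J=\mathbf 1\mathbf 1^{\top}/n$ gives $p(1-p)^k$. Each replacement changes the value by at most $\|A-J\|\le2/\sqrt\kappa$. The simple walk backtracks with probability at most $k/\kappa$, so

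$$\pi\ge p(1-p)^k-3k/\sqrt\kappa .$$

The right side of (7) is at most $4K$. Summing (7) and comparing with (5) yields

$$2\delta p|E|\ge\frac{2|E|}{K}(K-k)\pi-\frac{4K|E|}{g-2K}.$$

Consequently,

$$\delta\ge\Bigl(1-\frac kK\Bigr)\Bigl((1-p)^k-\frac{3k}{p\sqrt\kappa}\Bigr)-\frac{2K}{p(g-2K)} .$$

Choosing $K$ and $\kappa$ large, and then $g$ large, proves (a).

*Part (b).* Take a maximal family of link-disjoint paths with $k+1$ links in $G-R$. The unused links of $G-R$ contain no such path. Since $g>2k+2$, they form a forest. The family therefore has at least $((1-2p)|E|-n)/(k+1)$ paths.

Create a unit demand between the ends of each of these paths, and between the ends of each link meeting $R$. Then $\alpha_1(D)\le1$. However they are routed, the single-link demands contribute at least $2p|E|$ to the sum of $\omega$. Each other demand has its ends at distance $k+1$, so it must regenerate and contributes at least 2. By (5),

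$$\delta\ge\frac{1-2p-2/\kappa}{p(k+1)} .$$

This proves (b) for large $\kappa$. □

Taking $p=t/k$ with $k\to\infty$ and $\xi\to0$, and combining with Theorems 1 and 2, gives the two rates.

**Corollary 2.** *The worst-case penalties satisfy*

$$\mathrm e^{-t}\le\delta_{\rm known}(t)\le \mathrm e^{23-t}\quad(t\ge23),\qquad\frac1t\le\delta_{\rm unknown}(t)\le\frac{2600}{t}\quad(t\ge2600).$$

### 4.2. Grid Networks

The slower rate for unknown traffic does not depend on expansion. It occurs on a planar network whose diameter is smaller than the reach.

**Proposition 1.** *Let $t$ be a positive integer. Consider the $w\times w$ grid with $w=160t$ and reach $k=8tw$. For every $R$ with $|R|\le tB$, there is a demand set $D$ with $\alpha(R,D)\ge(1+1/(1440t))\,\alpha_1(D)$.*

**Proof.** We have $|R|\le w/8$. So there are a column in the left quarter, a column in the right quarter, and $128t+1$ rows that all avoid $R$. Number these rows from the top.

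Form a path, the *snake*, that crosses between the two columns along the odd-numbered rows and descends along the two columns alternately. Call the $64t$ even-numbered rows *walls*. The snake meets each wall in one node, its *gate*. Let $Z$ be the set of the other wall nodes.

Create a unit demand between the ends of the snake, and between the ends of each link outside it. Then $\alpha_1(D)\le1$. Consider a routing of utilization $1+\delta$. A node of $R\cup Z$ is an end of as many unit demands as it has links, and it has at most four links. At most $2\delta$ of the snake's demand can therefore visit it. In particular, at most $\delta w/4$ of that demand visits $R$.

A light-path of the snake's demand that avoids $R$ has at most $k$ links. Group the walls into $32t$ consecutive pairs. If the light-path first meets both walls of a pair at their gates, it uses at least $w/2$ links between these visits. This can happen for at most $2k/w=16t$ pairs, so the light-path visits at least $16t$ nodes of $Z$.

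Such light-paths have total weight at most $2\delta|Z|/(16t)\le8\delta w$. Hence $1\le9\delta w$. □

### 4.3. Managerial Insights

A traffic forecast reduces the worst-case cost of a penalty $\delta$ from order $B/\delta$ to order $B\ln(1/\delta)$. This advantage survives small forecast errors. Combine the sites of Theorem 1 for a forecast $D_0$ with those of Theorem 2 for a penalty of 1. The cost is $(\ln(1/\delta)+O(1))B$. Adding the two routings shows that any unforeseen traffic $D_1$ can be carried together with $D_0$ at utilization at most $(1+\delta)\alpha_m(D_0)+2\alpha_m(D_1)$.

The results also quantify the value of flexible modulation. Suppose that level $m$ carries $m$ bits per symbol, so that $v(d,m)$ is proportional to $1/m$. Suppose also that each additional bit halves the reach, and that every link supports level $\mu$. At level $\mu-j$, where $0\le j\le\mu-2$, we have $B\le2^{-j}h(N)$ and $\alpha_{\mu-j}(D)=\alpha(N,D)\,\mu/(\mu-j)$. Theorem 1 with $\delta=1/\mu$ gives

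$$h(R)\le(\ln\mu+23)\,2^{-j}h(N),\qquad\alpha(R,D)\le\frac{\mu}{\mu-j-1}\,\alpha(N,D).$$

On every topology, halving the budget in this guarantee costs one bit per symbol.

## 5. Conclusions

For splittable traffic, the worst-case bandwidth penalty of sparse regeneration decreases exponentially with the budget when the traffic is known, and in inverse proportion to the budget when it is not. These rates give a general form to the two observations of Yıldız and Karaşan (2017), that few sites suffice and that the same sites can serve changing traffic.

The cost guarantees are relative to $B$, not to the optimum of an individual instance. The constants are not optimized, and the bounds are informative only when the reach spans many links. They do not replace exact computation on small reference networks. It remains open whether the constant 2600 can be reduced to $1+o(1)$ as $\delta\to0$, and whether planar networks admit a faster rate for known traffic.
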